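\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage{natbib}
\usepackage{hyperref}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\inn}{in}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Impartial Selection with Sealed Ballots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An impartial mechanism selects a member of a group on the basis of nominations within the group, and gives no member any influence on their own selection. We ask how much of the secrecy of the vote such a mechanism has to give up. In our model, $n$ individuals each cast between $0$ and $k$ nominations. The mechanism learns how many nominations each individual has received, opens the ballots of at most $q$ individuals of its choice, and selects at most one individual. For $1\leq q=o(\sqrt{kn})$, we show that the best additive guarantee of a deterministic impartial mechanism is $(1+o(1))\min\{n,kn/(q+1)\}$. It is attained by the twin threshold mechanisms of Cembrano, Fischer, Hannon, and Klimm. The lower bound extends to larger $q$ and implies that a deterministic mechanism with a constant guarantee must open $\Omega(n)$ ballots, even if $k=1$. Randomized mechanisms behave very differently. When the number of nominations is unrestricted, their best expected additive guarantee is $\Theta(n)$ for $q=0$, $\Theta(\sqrt{n\log n})$ for $q=1$, and $\Theta(\log n)$ for every fixed $q\geq 2$.
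\end{abstract}

\section{Introduction}

A group that elects one of its own members usually wants to protect the voters in two ways. Voters should not harm their own prospects by naming a strong rival, and they should not have to disclose whom they have named. The first requirement is known as \emph{impartiality} and was formalized by \citet{HM13} and \citet{AFPT11}. They represent nominations by a directed graph, and call a mechanism impartial if the outgoing edges of a vertex have no effect on whether that vertex is selected. The second requirement is the secrecy of the ballot. In its strict form it says that the outcome may depend only on the \emph{tally}, the vector of indegrees.

The two requirements are in conflict. If each voter names exactly one other voter and a winner must always be declared, the only deterministic mechanisms that satisfy both are constant \citep{HM13}. If there need not be a winner, one can select a vertex that is nominated by more than half of the $n$ voters whenever there is one \citep{Mac20}. The \emph{additive guarantee} of this supermajority rule, the worst-case difference between the maximum indegree and the indegree of its choice, is $\lfloor n/2\rfloor$. Here selecting nobody counts as selecting a vertex of indegree zero.

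\citet{CFHK24} showed that a deterministic impartial mechanism can do much better, and achieve a guarantee of $O(\sqrt{kn})$ when each voter casts at most $k$ nominations. Their \emph{twin threshold mechanisms} delete the outgoing edges of vertices with large indegree. As they point out, this distinguishes edges by their origin and so gives up the symmetry of the supermajority rule.

It does not give up very much, however. Apart from the tally, a twin threshold mechanism only needs the ballots of a few leading vertices. It could be run with ballots that are signed under seal, and most seals would never be broken. Such an arrangement has a precedent. Under the rules for the papal conclave introduced by Gregory~XV, which are analyzed by \citet{Mac20}, signatures were sealed, and the ballot of a candidate who had just reached the required majority could be opened to check that he had not voted for himself. This suggests a quantitative question that does not seem to have been asked: \emph{how many ballots must an impartial mechanism open in order to achieve a given additive guarantee?}

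\subsection{Our Contribution}

We study mechanisms that see the tally and then open at most $q$ ballots, where each choice of a ballot may depend on everything seen so far. Throughout, voters may abstain and mechanisms may decline to select.

Our main result is a lower bound for deterministic mechanisms. Let $\alpha(n,k,q)$ be the best additive guarantee of a deterministic impartial mechanism that opens at most $q\geq 1$ ballots, on graphs with $n$ vertices and outdegrees at most $k\leq n-1$. Our bound and a suitable choice of thresholds in the mechanism of \citeauthor{CFHK24} together give
\begin{equation}\label{eq:main}
\Big\lfloor \frac{kn}{q+1}\Big\rfloor-4k\;\leq\;\alpha(n,k,q)\;\leq\;\Big\lfloor \frac{kn}{q+1}\Big\rfloor+2q-2\qquad\text{if } k\leq q+1,
\end{equation}
and $n-4q-2\leq\alpha(n,k,q)\leq n-1$ otherwise (Theorems~\ref{thm:det-ub} and~\ref{thm:det-lb}). Twin threshold mechanisms are therefore optimal up to an additive constant for fixed $k$ and $q$, and up to a factor of $1+o(1)$ whenever $q=o(\sqrt{kn})$. For $k=1$, every guarantee $\alpha$ satisfies $(\alpha+5)(q+1)>n$. The $O(\sqrt n)$-additive mechanism of \citeauthor{CFHK24} opens $O(\sqrt n)$ ballots, so a deterministic mechanism cannot improve the order of either quantity without worsening that of the other.

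We derive the lower bound from an axiomatic impossibility: with $q$ opened ballots one cannot even ensure that a vertex of \emph{positive} indegree is selected whenever some vertex has indegree about $\min\{n,kn/(q+1)\}$. The proof uses signed combinations of graphs to give a single nomination the weight of many, and a cancellation among $q+1$ vertices arranged on a cycle.

We then turn to randomized mechanisms, for which impartiality refers to selection probabilities and the guarantee to the expected indegree. Here two ballots already suffice for a logarithmic guarantee. For graphs with arbitrary outdegrees, Theorems~\ref{thm:rand-ub} and~\ref{thm:rand-lb} determine the optimal guarantee for every fixed $q$:
\begin{center}
\begin{tabular}{lccc}
\hline
opened ballots & $q=0$ & $q=1$ & fixed $q\geq 2$\\
optimal guarantee & $\Theta(n)$ & $\Theta(\sqrt{n\log n})$ & $\Theta(\log n)$\\
\hline
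\end{tabular}
\end{center}
The mechanism that opens two ballots always selects a vertex. Both it and the mechanism that opens one ballot improve on the bound of $O(n^{2/3}\ln^{1/3}n)$ of \citet{CCP22}, the best published guarantee we know for this setting when all ballots are public.

\subsection{Related Work}

Impartiality goes back to work of \citet{dCMT08} on the division of a dollar, in which the relative shares of two individuals are assessed by everyone except these two. Our two-ballot mechanism uses the same principle. Multiplicative guarantees for impartial selection were studied by \citet{AFPT11}, \citet{FK15}, and \citet{BNV14}, and additive guarantees by \citet{CCP22}, \citet{CFHK24}, and, for several winners, \citet{CFK22}.

The work closest to ours concerns the case $q=0$. Besides the impossibility result of \citet{HM13} for anonymous ballots, this includes a characterization of the impartial lotteries that treat voters symmetrically \citep{Mac15} and a characterization of supermajority rules \citep{Mac20}. \citet{CCP22} proved lower bounds for another restricted class, that of strong sample mechanisms. These must select a nominee of a sample of voters, and the sample turns out to be independent of the graph. Our mechanisms may select any vertex and may use the whole tally to decide which ballots to open.

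We borrow several tools. The graphs in the proof of Lemma~\ref{lem:star} consist of a cycle and further edges onto it, as in the proof by \citet{HM13} that impartiality is incompatible with positive and negative unanimity. Signed sums over a class of graphs also drive the impossibility result of \citet{CFHK24}, whose axiom of weak unanimity we generalize. Bounding the depth of a decision tree by an alternating sum is a classical technique \citep{RV76}. Our randomized mechanisms sample from the distributions of the exponential mechanism of \citet{MT07}. That mechanism makes the influence of a ballot small, whereas impartiality needs one particular influence to vanish exactly. Our lower bounds for randomized mechanisms use symmetrization and Markov's inequality as in the polynomial method \citep{NS94,Amb05}.

\section{Preliminaries}

Let $\NN=\{1,2,\ldots\}$, $\NN_0=\NN\cup\{0\}$, and $[n]=\{1,\ldots,n\}$, with $[0]=\emptyset$. We write $\chi(\cdot)$ for the indicator of a proposition, $\one_S$ for the indicator vector of a set $S$, and $e_v$ for $\one_{\{v\}}$.

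Let $\calG_n$ be the set of directed graphs without loops on the vertex set $N=[n]$, and $\calG_n(k)$ the subset in which all outdegrees are at most $k$. The \emph{ballot} of a vertex is the set of its out-neighbors, and a vertex with an empty ballot \emph{abstains}. The indegree of $v$ in $G$ is denoted by $\delta^-(v,G)$ and the maximum indegree by $\Delta(G)$. The \emph{tally} of $G$ is the vector $(\delta^-(v,G))_{v\in N}$.

A \emph{deterministic mechanism} $f$ assigns to each graph an outcome in $N\cup\{\bot\}$, where $\bot$ means that nobody is selected. A \emph{randomized mechanism} is a probability distribution over deterministic ones. In either case $f_v(G)$ denotes the probability that $v$ is selected in $G$. The \emph{loss} of outcome $v$ is $\Delta(G)-\delta^-(v,G)$, and that of $\bot$ is $\Delta(G)$. On a given class of graphs, $f$ is \emph{impartial} if $f_v(G)=f_v(G')$ whenever $G$ and $G'$ differ only in the ballot of $v$, and \emph{$\alpha$-additive} if its expected loss is at most $\alpha$ for every graph.

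An \emph{opening tree} is a rooted tree in which each inner node is labeled by a vertex and has one child for every possible ballot of that vertex, and each leaf is labeled by an outcome. Any assignment of ballots to the vertices determines a path from the root to a leaf. A deterministic mechanism \emph{opens at most $q$ ballots} if for every $d\in\NN_0^N$ there is an opening tree $\calT_d$ of depth at most $q$ such that the outcome for each graph with tally $d$ is the label of the leaf that the graph reaches in $\calT_d$. Note that $\calT_d$ also has branches for ballots that are inconsistent with $d$; these may end in arbitrary leaves. A randomized mechanism opens at most $q$ ballots if it is a distribution over deterministic mechanisms that do. The latter need not be impartial themselves.

\section{A Tight Trade-off for Deterministic Mechanisms}

The twin threshold mechanism with thresholds $t\leq T$ works as follows. As long as some unprocessed vertex has current indegree at least $t$, it processes one of largest current indegree by deleting its outgoing edges. It then selects a vertex of largest remaining indegree if this indegree is at least $T$, and nobody otherwise. All ties are broken toward the greater index. The mechanism can be run knowing only the tally and the ballots of the vertices of indegree at least $t$, which leads to the following bound.

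\begin{theorem}\label{thm:det-ub}
Let $n,k,q\in\NN$ with $k\leq n-1$. There is a twin threshold mechanism that, on $\calG_n(k)$, opens at most $q$ ballots and is impartial and $(\lfloor kn/(q+1)\rfloor+2q-2)$-additive.
\end{theorem}

The substance of this theorem lies in the following known result.

\begin{lemma}[{\citealp[Lemma~3]{CFHK24}}]\label{lem:twin}
Let $n,k\in\NN$ with $k\leq n-1$. The twin threshold mechanism with thresholds $t$ and $T$ is impartial on $\calG_n(k)$ if $\frac12(T^2+T+3t-t^2)-\min\{T-t,k\}>kn$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:det-ub}]
Let $t=\lfloor kn/(q+1)\rfloor+1$ and $T=t+q-1$. Since $(q+1)t>kn$, at most $q$ vertices have indegree at least $t$, and only their ballots are opened. The left-hand side in Lemma~\ref{lem:twin} equals $(q+1)t+\binom q2-\min\{q-1,k\}\geq(q+1)t$, so the mechanism is impartial.

If $\Delta(G)<t$, the loss is at most $t-1$. Otherwise a vertex of maximum indegree is itself among the at most $q$ vertices above, and at most $q-1$ of its incoming edges are deleted. The loss is then at most $q-1$ if a vertex is selected, and at most $(T-1)+(q-1)$ if not. All three values are at most $t+2q-3$.
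\end{proof}

The mechanism chooses the ballots it opens in the most obvious way, and one may suspect that an adaptive choice, or an elimination tournament among the leading vertices, would need far fewer. Our main result shows that this is not so.

\begin{theorem}\label{thm:det-lb}
Let $n,k,q\in\NN$ with $k\leq n-1$. Let $f$ be a deterministic mechanism that, on $\calG_n(k)$, opens at most $q$ ballots and is impartial and $\alpha$-additive. Then
\[
\alpha\geq\Big\lfloor\min\Big\{1,\frac{k}{q+1}\Big\}\,(n-4q-2)\Big\rfloor .
\]
\end{theorem}

For $L\in\NN$, call a deterministic mechanism \emph{$L$-unanimous} if it selects a vertex of positive indegree whenever $\Delta(G)\geq L$. For $L=n-1$ this is the weak unanimity of \citet{CFHK24}. The theorem will follow from an impossibility result for this axiom.

\begin{lemma}\label{lem:axiom}
Let $n,k,q,L\in\NN$ and $n'=n-4q-2$, and assume that $L\leq n'$ and $(q+1)L\leq kn'$. Then no deterministic mechanism that opens at most $q$ ballots is impartial and $L$-unanimous on $\calG_n(k)$.
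\end{lemma}

The idea is as follows. Suppose that $v$ abstains. If $v$ now nominates $a$, the tally of $a$ rises and the selection of $v$ is unaffected. If the nomination is then handed over to a voter whose ballot stays sealed, the tally is unchanged, and the mechanism notices nothing unless it opens the ballot of $v$. By alternating these steps, $v$ can act as if it controlled $L$ nominations. If $q+1$ vertices do so at once, one of them always goes unobserved. Which one it is may change at every step, and we will use signed sums to avoid keeping track.

Until the end of the proof of Lemma~\ref{lem:axiom}, fix parameters as in its statement and assume for contradiction that $f$ is such a mechanism, with trees $\calT_d$. We may assume that
\begin{equation}\label{eq:normal}
\text{no leaf of $\calT_d$ is labeled by a vertex $v$ with $d_v=0$.}
\end{equation}
Indeed, relabeling such leaves by $\bot$ preserves $L$-unanimity, and it preserves impartiality because no vertex affects its own indegree.

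Fix disjoint sets $C_1,C_2\subseteq N$ of size $q+1$ and let $K=C_1\cup C_2$. The remaining $n'+2q$ vertices are called \emph{outsiders}. A \emph{profile} is a function $x\colon A\to K$ without fixed points, where $A\subseteq K$. It prescribes that each $v\in A$ nominates $x(v)$ and that the other vertices of $K$ abstain. We let $\inn(x)=\sum_{v\in A}e_{x(v)}$. For $d\in\NN_0^N$, let $\Phi(d,x)$ be the label of the leaf of $\calT_d$ that is reached when the ballots in $K$ are given by $x$ and \emph{all} outsiders abstain.

These ballots are in general inconsistent with $d$, but the mechanism opens too few of them to find out. Call $b\in\NN_0^N$ \emph{admissible} if its entries are at most $L$ and its support consists of at most $q+1$ vertices, all in $K$.

\begin{lemma}\label{lem:simulate}
Let $b$ be admissible and let $x$ and $x'$ be profiles.
\begin{enumerate}[label=(\roman*)]
\item If $x$ and $x'$ differ only in the ballot of $v\in K$, then $\Phi(b+\inn(x),x)=v$ if and only if $\Phi(b+\inn(x'),x')=v$.
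\item If some entry of $b+\inn(x)$ is at least $L$, then $\Phi(b+\inn(x),x)\neq\bot$.
\end{enumerate}
\end{lemma}

\begin{proof}
The two paths that define $\Phi(b+\inn(x),x)$ and $\Phi(b+\inn(x'),x')$ open at most $2q$ ballots, so there are $n'$ outsiders whose ballots are opened on neither. Form a list with $b_a$ consecutive copies of each $a\in K$, and deal its entries to these $n'$ outsiders in cyclic order. Since the list has length at most $(q+1)L\leq kn'$, nobody receives more than $k$ entries. Since $b_a\leq L\leq n'$, nobody receives the same entry twice. Let these outsiders nominate the vertices they have received, and let all other outsiders abstain.

Together with $x$ and $x'$ this defines graphs $G,G'\in\calG_n(k)$ with tallies $b+\inn(x)$ and $b+\inn(x')$. They follow the two paths above, so $f(G)=\Phi(b+\inn(x),x)$ and $f(G')=\Phi(b+\inn(x'),x')$. Now (i) follows from impartiality and (ii) from $L$-unanimity.
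\end{proof}

To measure how the ballots of several vertices jointly affect the outcome at a fixed tally, define for a profile $x$ with domain $A$ and an outcome $o$
\[
D_o(d,x)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\,\chi\big(\Phi(d,x|_B)=o\big).
\]

\begin{lemma}\label{lem:alternate}
Let $x$ be a profile with domain $A$. If $|A|=q+1$, then $D_o(d,x)=0$. If $|A|=q$ and $D_o(d,x)\neq0$, then the root of $\calT_d$ opens the ballot of a vertex in $A$.
\end{lemma}

\begin{proof}
Split the sum according to the leaf that is reached. If the path to a leaf does not open the ballot of some $u\in A$, then $x|_{B\setminus\{u\}}$ reaches the leaf if and only if $x|_{B\cup\{u\}}$ does, and the leaf contributes zero. Hence $D_o(d,x)\neq0$ requires a path that opens all ballots in $A$. This is impossible if $|A|=q+1$. If $|A|=q$, such a path opens no other ballot.
\end{proof}

For $i\in\{1,2\}$ and $r\in C_i$, let $\sigma_r$ be the \emph{star}, the profile with domain $C_i\setminus\{r\}$ and constant value $r$. The next lemma is the core of the argument. It finds a tally in which only one vertex is nominated at all, and for which the mechanism nevertheless needs all of its $q$ openings.

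\begin{lemma}\label{lem:star}
For each $C\in\{C_1,C_2\}$ there exist $r\in C$ and an integer $\ell$ with $q\leq\ell<L$ such that $D_r(\ell e_r,\sigma_r)\neq0$.
\end{lemma}

\begin{proof}
In this proof all vectors have their support in $C$, and all profiles have their domain and image in $C$. For $b\in\NN_0^N$ let $\hat b$ be the admissible vector given by $\hat b_a=\min\{b_a,L\}$. For $o\in C\cup\{\bot\}$ let
\[
\varphi_o(b,x)=\chi\big(\Phi(\hat b+\inn(x),x)=o\big).
\]
By \eqref{eq:normal} these functions sum to $1$. Moreover, with $d=b+\inn(x)$,
\begin{equation}\label{eq:bot}
\varphi_\bot(b,x)=\chi(\|d\|_\infty<L)\cdot\chi\big(\Phi(d,x)=\bot\big).
\end{equation}
Indeed, if $\|d\|_\infty<L$ then $\hat b=b$. Otherwise $\hat b+\inn(x)$ also has an entry of at least $L$, and both sides vanish by Lemma~\ref{lem:simulate}(ii).

\emph{Amplifying nominations.} Let $\tau$ be a profile with domain $A$. We give each $v\in A$ the following $2L-1$ options:
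\begin{itemize}
\item \emph{positive option} $j\in[L]$: vertex $v$ nominates $\tau(v)$, and $j-1$ is added to $b_{\tau(v)}$;
\item \emph{negative option} $j\in[L-1]$: vertex $v$ abstains, and $j$ is added to $b_{\tau(v)}$.
\end{itemize}
Starting from $b=0$, a choice of one option for each $v\in A$ yields a vector $b$ and a restriction $x$ of $\tau$. The sign of the choice is $-1$ raised to the number of negative options. Let $P_o(\tau)$ be the sum, over all choices, of the sign times $\varphi_o(b,x)$. We establish four properties of these numbers.

First, the signs of all choices sum to $(L-(L-1))^{|A|}=1$, so
\begin{equation}\label{eq:total}
P_\bot(\tau)+\sum_{v\in C}P_v(\tau)=1.
\end{equation}
Second, \eqref{eq:normal} implies that
\begin{equation}\label{eq:zero}
P_v(\tau)=0\quad\text{if $v\in C$ is not in the image of $\tau$.}
\end{equation}
Third, let $v\in A$ and fix the options of all other vertices. For $j\in[L-1]$, positive option $j+1$ and negative option $j$ of $v$ lead to the same $b$ and to profiles that differ only in the ballot of $v$. By Lemma~\ref{lem:simulate}(i), their contributions to $P_v(\tau)$ cancel. Only positive option $1$ remains. It adds nothing to $b$, and by the same lemma the nomination of $v$ can be dropped without changing $\varphi_v$. Thus $P_v(\tau)=P_v(\tau|_{A\setminus\{v\}})$, and for every $v\in C$,
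\begin{equation}\label{eq:imp}
P_v(\tau)=P_v(\tau')\quad\text{if $\tau$ and $\tau'$ differ only in the ballot of $v$.}
\end{equation}
Fourth, if each $v\in A$ takes an option with number $j_v$, then regardless of the signs, $b+\inn(x)$ equals $d(j)=\sum_{v\in A}j_ve_{\tau(v)}$. By \eqref{eq:bot}, choices with $j_v=L$ for some $v$ contribute nothing to $P_\bot(\tau)$. Grouping the other choices by $j$ gives
\begin{equation}\label{eq:group}
P_\bot(\tau)=\sum_{j\in[L-1]^A}\chi(\|d(j)\|_\infty<L)\cdot D_\bot(d(j),\tau).
\end{equation}

\emph{Cancellation along a cycle.} Identify $C$ with the integers modulo $q+1$. For a nonempty set $R\subseteq C$, let $\tau_R$ be the profile in which each $u\in C$ nominates the first element of $R$ in the sequence $u+1,\ldots,u+q$, and abstains if there is none. Then $\tau_{\{r\}}=\sigma_r$, and $\tau_R$ has domain $C$ if $|R|\geq2$. We claim that for every $v\in C$,
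\begin{equation}\label{eq:cancel}
\sum_{\emptyset\neq R\subseteq C}(-1)^{|R|-1}P_v(\tau_R)=0.
\end{equation}
The sets that do not contain $v$ contribute zero by \eqref{eq:zero}. Those that contain $v$ form pairs $R$ and $R\cup\{v+1\}$ with $v+1\notin R$. For $u\neq v$, the sequence $u+1,\ldots,u+q$ contains $v$, and $v+1$ does not occur before $v$. Hence $\tau_R$ and $\tau_{R\cup\{v+1\}}$ differ only in the ballot of $v$, and the two terms cancel by \eqref{eq:imp}.

Since $\sum_{\emptyset\neq R\subseteq C}(-1)^{|R|-1}=1$, it follows from \eqref{eq:total} and \eqref{eq:cancel} that
\[
\sum_{\emptyset\neq R\subseteq C}(-1)^{|R|-1}P_\bot(\tau_R)=1.
\]
The terms with $|R|\geq2$ vanish by \eqref{eq:group} and Lemma~\ref{lem:alternate}, so $P_\bot(\sigma_r)\neq0$ for some $r\in C$. By \eqref{eq:group} there is then a number $\ell<L$, which is a sum of $q$ positive integers, with $D_\bot(\ell e_r,\sigma_r)\neq0$. By \eqref{eq:normal}, every leaf of $\calT_{\ell e_r}$ is labeled $r$ or $\bot$. As the domain of $\sigma_r$ is nonempty, $D_r(\ell e_r,\sigma_r)+D_\bot(\ell e_r,\sigma_r)=0$, and the lemma follows.
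\end{proof}

It remains to confront the mechanism with two such stars at once.

\begin{proof}[Proof of Lemma~\ref{lem:axiom}]
Let $(r_1,\ell_1)$ and $(r_2,\ell_2)$ be given by Lemma~\ref{lem:star} for $C_1$ and $C_2$, and let $d^i=\ell_1e_{r_1}+ie_{r_2}$. Let $x$ be the profile with domain $C_1$ that extends $\sigma_{r_1}$ by $x(r_1)=r_2$. For $0\leq i<\ell_2$ and $B\subseteq C_1\setminus\{r_1\}$, the vector $(\ell_1-|B|)e_{r_1}+ie_{r_2}$ is admissible, because $|B|\leq q\leq\ell_1<L$, $i<L$, and $2\leq q+1$. By Lemma~\ref{lem:simulate}(i),
\[
\chi\big(\Phi(d^{i+1},x|_{B\cup\{r_1\}})=r_1\big)=\chi\big(\Phi(d^i,x|_B)=r_1\big).
\]
Splitting the sum that defines $D_{r_1}(d^{i+1},x)$ according to whether the subset contains $r_1$, we obtain
\[
D_{r_1}(d^{i+1},x)=D_{r_1}(d^i,\sigma_{r_1})-D_{r_1}(d^{i+1},\sigma_{r_1}).
\]
The left-hand side is zero by Lemma~\ref{lem:alternate}. For $d=\ell_1e_{r_1}+\ell_2e_{r_2}$ we thus have $D_{r_1}(d,\sigma_{r_1})=D_{r_1}(d^0,\sigma_{r_1})\neq0$, and symmetrically $D_{r_2}(d,\sigma_{r_2})\neq0$. By Lemma~\ref{lem:alternate}, the vertex whose ballot is opened at the root of $\calT_d$ lies in both $C_1$ and $C_2$, a contradiction.
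\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det-lb}]
Let $L$ be the claimed bound. There is nothing to show if $L\leq0$, and otherwise $L$ satisfies the assumptions of Lemma~\ref{lem:axiom}. Hence there is a graph $G$ with $\Delta(G)\geq L$ in which $f$ selects nobody or a vertex of indegree zero, and $\alpha\geq L$.
\end{proof}

Since $k(4q+2)/(q+1)<4k$, the two theorems imply \eqref{eq:main}. If $q=o(\sqrt{kn})$, then both $q$ and $k$ are $o(kn/(q+1))$ and $q=o(n)$, so $\alpha(n,k,q)=(1+o(1))\min\{n,kn/(q+1)\}$. We do not determine $\alpha(n,k,q)$ for $q$ much larger than $\sqrt{kn}$. At $q=n$ this is the problem of finding the best guarantee without any secrecy.

\section{Randomized Selection with One or Two Ballots}

By Theorem~\ref{thm:det-lb}, a deterministic impartial mechanism that opens a fixed number of ballots has linear loss even when outdegrees are at most one. Randomization removes this obstacle, and does so for arbitrary outdegrees.

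\begin{theorem}\label{thm:rand-ub}
For every $n\geq2$ there exist impartial randomized mechanisms on $\calG_n$ that
\begin{enumerate}[label=(\roman*)]
\item open one ballot and are $2\sqrt{n\ln n}$-additive;
\item open at most two ballots, always select a vertex, and are $(48\ln n+2)$-additive.
\end{enumerate}
\end{theorem}

For a tally $d$ and $\lambda\geq0$, let
\[
w^\lambda_v(d)=\frac{e^{\lambda d_v}}{\sum_{u\in N}e^{\lambda d_u}}\qquad\text{and}\qquad \Lambda(\lambda)=\|d\|_\infty-\sum_{v\in N}w^\lambda_v(d)\,d_v .
\]
Thus $\Lambda(\lambda)$ is the expected loss of a vertex drawn from $w^\lambda(d)$. We need the following standard fact, which is proved in Appendix~\ref{app:loss}.

\begin{lemma}\label{lem:loss}
The function $\Lambda$ is nonnegative and nonincreasing, and $\int_0^\infty\Lambda(\lambda)\,\mathrm{d}\lambda\leq\ln n$.
\end{lemma}

A vertex has only a small influence on its own probability under $w^\lambda$. With one ballot we can cancel this influence by occasionally rejecting the vertex we have drawn. Rejections are expensive, because nobody is selected. With two ballots we can instead pass the prize to a second vertex, drawn with parameter $\lambda/2$, whose loss is of a similar order. This creates a new influence at parameter $\lambda/2$, which is canceled in the same way, and so on down to the uniform distribution. Each run needs to carry out only one of these corrections.

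To make this precise, let $J=\lceil\log_2n\rceil$, $p_0=2^{-J}$, and $\lambda_0=0$, and for $j\in[J]$ let
\[
p_j=2^{j-J-1},\qquad\lambda_j=p_j/8,\qquad a_j=1-\tfrac32p_j .
\]
The numbers $p_0,\ldots,p_J$ sum to $1$. We abbreviate $w^{\lambda_j}$ to $w^j$, and write $d^{uv}$ for the tally that remains when the outgoing edges of $u$ and $v$ are deleted. Given the tally $d$, the \emph{duel mechanism} proceeds as follows.
\begin{enumerate}
\item Draw $j\in\{0,\ldots,J\}$ with probability $p_j$. If $j=0$, select a uniformly random vertex and stop.
\item Independently draw $v$ from $w^j(d)$ and $u$ from $w^{j-1}(d)$, and open their ballots. The two vertices may coincide.
\item Select $v$ with probability $\frac12+\frac{a_j}{p_j}(\rho-1)$ and $u$ otherwise, where
\[
\rho=\frac{w^j_v(d^{uv})\,w^{j-1}_u(d^{uv})}{w^j_v(d)\,w^{j-1}_u(d)} .
\]
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:rand-ub}]
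For (i), let $\lambda=\sqrt{\ln n/n}$. Draw $v$ from $w^\lambda(d)$, open its ballot, and let $d'$ be the tally without this ballot. Select $v$ with probability $e^{-\lambda}w^\lambda_v(d')/w^\lambda_v(d)$, and nobody otherwise. Since $d'_v=d_v$ and $d_u-1\leq d'_u\leq d_u$ for all $u$, this number lies in $[e^{-\lambda},1]$. Overall, $v$ is selected with probability $e^{-\lambda}w^\lambda_v(d')$, which does not depend on its ballot. By Lemma~\ref{lem:loss} the expected loss is at most
\[
\Lambda(\lambda)+(1-e^{-\lambda})n\leq\frac{\ln n}{\lambda}+\lambda n=2\sqrt{n\ln n}.
\]

For (ii), we first check that the duel mechanism is well defined. Each entry of $d-d^{uv}$ lies between $0$ and $2$, so $|\ln\rho|\leq2(\lambda_j+\lambda_{j-1})\leq3\lambda_j$. As $\lambda_j\leq1/16$, we get $|\rho-1|\leq e^{3\lambda_j}-1\leq4\lambda_j=p_j/2$. Since $0\leq a_j\leq1$, the probability in the last step lies in $[0,1]$.

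To prove impartiality, fix a vertex $z$ and let
\[
\beta_j=\sum_{u\in N}\Big(w^j_z(d^{uz})\,w^{j-1}_u(d^{uz})-w^j_u(d^{uz})\,w^{j-1}_z(d^{uz})\Big).
\]
This number does not depend on the ballot of $z$. Summing over the two roles in which $z$ can be drawn, the probability that $j\in[J]$ is drawn and $z$ is selected equals
\begin{multline*}
\frac{p_j}{2}\big(w^j_z(d)+w^{j-1}_z(d)\big)+a_j\big(\beta_j-w^j_z(d)+w^{j-1}_z(d)\big)\\
=a_j\beta_j+(1-p_j)\,w^{j-1}_z(d)-(1-2p_j)\,w^j_z(d).
\end{multline*}
We have $2p_j=p_{j+1}$ for $j\in[J-1]$ and $2p_J=1$. The last two terms therefore telescope, when summed over $j$, to $(1-p_1)w^0_z(d)=(1-p_0)/n$. Adding the case $j=0$, vertex $z$ is selected with probability $1/n+\sum_{j\in[J]}a_j\beta_j$, which does not depend on its ballot.

Finally, the loss of the selected vertex is at most the sum of the losses of $u$ and $v$. The expected loss is thus at most
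\[
p_0\Lambda(0)+\sum_{j\in[J]}p_j\big(\Lambda(\lambda_j)+\Lambda(\lambda_{j-1})\big)\leq2p_0\Lambda(0)+3\sum_{j\in[J]}p_j\Lambda(\lambda_j).
\]
Here $p_0\Lambda(0)\leq1$, and $p_j\Lambda(\lambda_j)\leq16\int_{\lambda_j/2}^{\lambda_j}\Lambda(\lambda)\,\mathrm{d}\lambda$ because $\Lambda$ is nonincreasing. The intervals of integration have disjoint interiors, so Lemma~\ref{lem:loss} gives the bound $2+48\ln n$.
\end{proof}

\section{Matching Lower Bounds for Randomized Mechanisms}

We now show that both guarantees of Theorem~\ref{thm:rand-ub} have the optimal order, and that no fixed number of further ballots improves the order of the second. The first part of the following theorem is a simple quantitative form of the known limitations of anonymous ballots \citep{HM13,Mac15}, and is included for completeness.

\begin{theorem}\label{thm:rand-lb}
Let $n\geq2$ and $q\in\NN_0$. Let $f$ be a randomized mechanism that, on $\calG_n$, opens at most $q$ ballots and is impartial and $\alpha$-additive.
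\begin{enumerate}[label=(\roman*)]
\item If $q=0$, then $\alpha\geq(\lfloor n/2\rfloor-1)/2$.
\item If $q=1$ and $n$ is sufficiently large, then $\alpha>\frac1{30}\sqrt{n\ln n}$.
\item For every $q$, $\alpha\geq\frac14\Big\lfloor\frac{\ln(n/32)}{4\ln(4q+4)}\Big\rfloor$.
\end{enumerate}
\end{theorem}

We can no longer place nominations on ballots that are certain to stay sealed, and will place them at random instead. Partition $N$ into sets $K$, $W$, and $O$, and let $C\subseteq K$ and $m=|C|$. In this section a \emph{profile} is a tuple $x=(x_v)_{v\in C}$ of ballots $x_v\subseteq K\setminus\{v\}$, which we identify with their indicator vectors. We write $x_{-v}$ for the profile obtained by emptying the ballot of $v$, and $\emptyset$ for the profile in which all ballots are empty. Call $d\in\NN_0^K$ \emph{feasible} if its entries are at least $m$ and sum to at most $|O|$.

For feasible $d$ and a profile $x$, define a random graph $G(d,x)$ as follows. The ballots in $C$ are given by $x$, the vertices in $K\setminus C$ abstain, and every vertex in $W$ nominates all of $C$. Each vertex in $O$ abstains or nominates one vertex of $K$. These ballots are chosen uniformly at random subject to each $a\in K$ receiving exactly $b_a$ nominations from $O$, where $b=d-\sum_{v\in C}x_v$. The tally of $G(d,x)$ is $d+|W|\one_C$ on $K$ and zero elsewhere, whatever $x$ is. Let $g_v(d,x)=\EE[f_v(G(d,x))]$. The following lemma is proved in Appendix~\ref{app:sym}.

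\begin{lemma}\label{lem:sym}
Let $f$ be impartial on $\calG_n$ and open at most $q$ ballots. Let $d$ be feasible and $v\in C$.
\begin{enumerate}[label=(\roman*)]
\item The function $x\mapsto g_v(d,x)$ is a sum of functions that each depend on at most $q$ ballots.
\item If $d-x_v$ is feasible, then $g_v(d,x)=g_v(d-x_v,x_{-v})$.
\end{enumerate}
\end{lemma}

A vertex that nominates all its rivals in effect lowers its own score by one. We exploit this with random scores for which such a step increases the probability. Given $\gamma>1$ and $h\in\NN$ with $m\geq4\gamma^h$, let $s\in\{0,\ldots,2h-1\}^C$ have independent entries, with $\Pr[s_v=i]$ proportional to $\gamma^{-i}$. Lowering a positive entry of a vector by one multiplies its probability by $\gamma$. Moreover, $\Pr[s_v\geq h]=\gamma^{-h}/(1+\gamma^{-h})\geq2/m$, and so
\begin{equation}\label{eq:max}
\Pr[\|s\|_\infty\geq h]\geq1-e^{-2}>3/4 .
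\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rand-lb}]
\emph{Part (i).} Let $M=\lfloor n/2\rfloor-1$. As $f$ depends only on the tally, we may write $f_v(a,b)$ for its probabilities when vertices $1$ and $2$ have indegrees $a,b\leq M$ and all other indegrees are zero. Each such tally arises from a graph in which $1$ and $2$ abstain. Letting $1$ nominate $2$ shows that $f_1(a,b)=f_1(a,b+1)$ for $b<M$. Thus $f_1(M,0)=f_1(M,M)$, and likewise $f_2(0,M)=f_2(M,M)$. One of these two numbers is at most $1/2$, so $\alpha\geq M/2$.

\medskip
\emph{Part (ii).} Assume that $f$ is $\alpha$-additive for $\alpha=\frac1{30}\sqrt{n\ln n}$. Let $m=\lfloor n^{1/4}\rfloor$, $K=C\cup\{z\}$ with $z\notin C$, and $|W|=M=\lfloor n/6\rfloor$. For large $n$ we have $|O|\geq4M$. Let $\varepsilon=\alpha/M$, so that outcomes with loss at least $M$ have total probability at most $\varepsilon$ in every graph.

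Call a feasible vector $d$ \emph{small} if $d_z=m$ and its entries sum to at most $M$. In this case $d^+=d+3Me_z$ is also feasible. Every outcome outside $C$ has loss at least $M$ in $G(d,\emptyset)$, and every outcome in $C$ has loss at least $M$ in $G(d^+,\emptyset)$. Hence
\begin{equation}\label{eq:mass}
\sum_{v\in C}g_v(d,\emptyset)\geq1-\varepsilon\qquad\text{and}\qquad\sum_{v\in C}g_v(d^+,\emptyset)\leq\varepsilon .
\end{equation}
We claim that for small $d$ and every profile $x$ for which all vectors $d-x_v$ are feasible,
\begin{equation}\label{eq:budget}
\sum_{v\in C}g_v(d-x_v,\emptyset)\leq1+\varepsilon .
\end{equation}
For feasible $d'$ let $c_v(d')=g_v(d',x_{-v})-g_v(d',\emptyset)$. By Lemma~\ref{lem:sym}(i), $g_v(d',\cdot)$ is a sum of functions of single ballots. The difference $c_v(d')$ therefore does not change if $v$ is given the same ballot $y$ in both profiles. By Lemma~\ref{lem:sym}(ii), this means that $c_v(d')=c_v(d'-y)$ whenever $d'-y$ is feasible. Applying this once with $y=x_v$ and repeatedly with $y=\{z\}$ gives $c_v(d-x_v)=c_v(d)=c_v(d^+)\geq-g_v(d^+,\emptyset)$. Thus
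\[
g_v(d,x)=g_v(d-x_v,x_{-v})=g_v(d-x_v,\emptyset)+c_v(d-x_v)\geq g_v(d-x_v,\emptyset)-g_v(d^+,\emptyset).
\]
Summing over $v\in C$ and using \eqref{eq:mass} proves \eqref{eq:budget}.

Now let $\gamma=1+8\varepsilon$, $h=\lfloor\log_\gamma(m/4)\rfloor$, and $I=\lceil\log_\gamma4\rceil$, and draw $s$ as above. For $0\leq i\leq I$ let
\[
d^i(s)=s+(m+I-i)\one_C+me_z\qquad\text{and}\qquad Q_i=\EE\sum_{v\in C:\,s_v\geq i}g_v(d^i(s),\emptyset).
\]
Both $h$ and $I$ are $O(\sqrt{n\ln n})$, so for large $n$ all vectors $d^i(s)$ are small. For $i<I$, apply \eqref{eq:budget} to $d^i(s)$ and the profile in which $x_v=C\setminus\{v\}$ if $s_v\geq i$ and $x_v$ is empty otherwise. In the first case $d^i(s)-x_v=d^{i+1}(s+e_v)$, which is feasible. Taking expectations,
\[
\EE\sum_{v:\,s_v<i}g_v(d^i(s),\emptyset)+\EE\sum_{v:\,s_v\geq i}g_v(d^{i+1}(s+e_v),\emptyset)\leq1+\varepsilon .
\]
The first term is at least $1-\varepsilon-Q_i$ by \eqref{eq:mass}. The second is at least $\gamma Q_{i+1}$, because every possible score vector $s'$ with $s'_v\geq i+1$ equals $s+e_v$ for a vector $s$ with $s_v\geq i$ that is $\gamma$ times as likely. Hence $\gamma Q_{i+1}\leq Q_i+2\varepsilon$, or equivalently $\gamma(Q_{i+1}-\frac14)\leq Q_i-\frac14$. Since $Q_0\leq1$, it follows that $Q_I\leq\frac14+\gamma^{-I}\leq\frac12$.

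Consider the mechanism on $G(d^I(s),\emptyset)$. By \eqref{eq:max}, with probability at least $1/4$ we have $\|s\|_\infty\geq h$ while the outcome is not a vertex $v\in C$ with $s_v\geq I$. The loss is then at least $h-I$. Using $\ln\gamma\leq8\varepsilon$, we obtain for large $n$ that
\[
4\alpha\geq h-I\geq\frac{M\ln(m/16)}{8\alpha}-2,\quad\text{and so}\quad 32\alpha^2+16\alpha\geq\Big(\frac1{24}-o(1)\Big)n\ln n .
\]
As $32/900<1/24$, this is a contradiction for large $n$.

\medskip
\emph{Part (iii).} Let $h=\lfloor\ln(n/32)/(4\ln(4q+4))\rfloor$, which we may assume to be positive. Let $\gamma=16(q+1)^2$, $m=4\gamma^h$, $K=C$, and $W=\emptyset$, and draw $s$ as above. Since $2m^2\leq n$ and $2h+1\leq m$, we have $m(m+2h)\leq n-m$, so $s+m\one_C$ and $s+(m+1)\one_C$ are always feasible.

For $B\subseteq C$, let $x^B$ be the profile in which each $v\in B$ nominates all of $C\setminus\{v\}$ and the other vertices abstain. For $\theta\in[0,1]$, let $B$ contain each vertex of $C$ with probability $\theta$, independently of the other vertices and of $s$. Define
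\[
Q(\theta)=\EE\sum_{v\in C\setminus B:\,s_v\geq1}g_v(s+m\one_C,x^B).
\]
Then $Q$ maps $[0,1]$ to $[0,1]$. By Lemma~\ref{lem:sym}(i), $\chi(v\notin B)\,g_v(s+m\one_C,x^B)$ is for fixed $s$ a sum of functions that each depend on the membership of at most $q+1$ vertices in $B$. Thus $Q$ is a polynomial of degree at most $q+1$.

For $v\notin B$ with $s_v\geq1$, Lemma~\ref{lem:sym}(ii) gives
\[
g_v(s+m\one_C,x^B)=g_v\big(s-e_v+(m+1)\one_C,\,x^{B\cup\{v\}}\big).
\]
For fixed $v$ and $0<\theta<1$, the map $(s,B)\mapsto(s-e_v,B\cup\{v\})$ is injective on these pairs and multiplies probabilities by $\gamma\theta/(1-\theta)\geq\gamma\theta$. Therefore
\[
\gamma\theta\,Q(\theta)\leq\EE\sum_{v\in C}g_v\big(s+(m+1)\one_C,x^B\big)\leq1 .
\]
Markov's inequality for polynomials states that a polynomial of degree at most $D$ that maps $[0,1]$ to $[0,1]$ has derivative at most $D^2$ in absolute value on this interval \citep[see, e.g.,][]{NS94}. For $\theta=1/(4(q+1)^2)$ we conclude that
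\[
Q(0)\leq Q(\theta)+(q+1)^2\theta\leq\frac14+\frac14=\frac12 .
\]
Now $Q(0)$ is the probability that a vertex $v\in C$ with $s_v\geq1$ is selected in $G(s+m\one_C,\emptyset)$. By \eqref{eq:max}, with probability at least $1/4$ this does not happen although $\|s\|_\infty\geq h$, and the loss is then at least $h$. Thus $\alpha\geq h/4$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:loss}}\label{app:loss}

Let $\psi(\lambda)=\ln\sum_{v\in N}e^{\lambda(d_v-\|d\|_\infty)}$. Then $\psi(0)=\ln n$, and $\psi\geq0$ because one of the summands equals $1$. Differentiation shows that $-\psi'=\Lambda$, which is nonnegative by definition, and that $\psi''(\lambda)$ is the variance of $d_v$ when $v$ is drawn from $w^\lambda(d)$. Hence $\Lambda$ is nonincreasing, and $\int_0^\mu\Lambda(\lambda)\,\mathrm{d}\lambda=\psi(0)-\psi(\mu)\leq\ln n$ for every $\mu\geq0$.\qed

\section{Proof of Lemma~\ref{lem:sym}}\label{app:sym}

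For (i), recall that the tally of $G(d,x)$ does not depend on $x$. By linearity it suffices to consider one opening tree of depth at most $q$ and the probability that $G(d,x)$ reaches one particular leaf. Unless the leaf is unreachable, this is the probability that $i$ given vertices outside $O$ and $j$ given vertices in $O$ have given ballots, where $i+j\leq q$.

The condition on the first $i$ vertices is deterministic and depends on at most $i$ ballots of $x$. The condition on the other $j$ has probability zero unless it asks $j_a$ of them to nominate only $a$, for each $a\in K$, and the remaining $j'$ to abstain. Writing $(y)_r=y(y-1)\cdots(y-r+1)$, its probability is then
\[
\frac{\big(|O|-\sum_{a\in K}b_a\big)_{j'}\,\prod_{a\in K}(b_a)_{j_a}}{(|O|)_j}.
\]
This is a polynomial of degree at most $j$ in $b=d-\sum_{u\in C}x_u$, and thus a sum of functions that each depend on at most $j$ ballots of $x$. Multiplying by the indicator of the first condition proves (i).

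For (ii), observe that $G(d,x)$ and $G(d-x_v,x_{-v})$ are defined from the same vector $b$. They can thus be coupled so that they differ only in the ballot of $v$, and the claim follows from impartiality.\qed

\end{document}
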